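\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\sPsi}{\Psi^{\star}}

\begin{document}

\begin{center}
{\LARGE A short convergence proof for quantile regression
with functional covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
We give a short proof of a corrected form of the theorem of Cardot, Crambes
and Sarda on penalized spline estimation in functional linear quantile
regression. The only specialized result it quotes is the classical error bound
for spline approximation. A correction is unavoidable: we show by examples
that the uniqueness claim and the error bound are both false in the generality
in which they were stated. Our error bound holds under the original
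hypotheses. It implies the published bound under two explicit conditions,
neither of which can be deleted, and it gives the published rate
$n^{-2p/(4p+1)}$ with no further assumption.

\paragraph{Key words} Functional covariates, regression quantiles, penalized
splines, convexity, contraction inequality.

\section{Introduction}

In many regression problems a scalar response $Y$ has to be explained by a
whole curve $X$ (see Ramsay and Silverman, 1997). When thresholds or
prediction intervals are wanted, it is natural to model the conditional
quantiles of $Y$, as Koenker and Bassett (1978) did for vector covariates.
Cardot, Crambes and Sarda (2005), hereafter CCS, took the conditional quantile
of order $\alpha$ to be an inner product $\langle\Psi,X\rangle$ and estimated
the function $\Psi$ by a penalized spline. Their theorem asserts that the
estimator exists and is unique, and it bounds the prediction error. Its proof
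adapts a covering argument of He and Shi (1994) and uses eigenvalue estimates
from Cardot, Ferraty and Sarda (2003).

Later work has dealt with other estimators or other assumptions. Kato (2012)
studies principal components, and Zhou \textit{et al.} (2022) use Rademacher
complexities in a reproducing kernel space. Kalogridis and Van Aelst (2019)
treat penalized splines with a smooth loss. Kalogridis and Nagy (2023) allow
the quantile loss, with a penalty that also acts on polynomials. We know of no
second proof of the theorem of CCS, and of no earlier correction.

Our general scheme, convexity together with symmetrization and contraction, is
that of van de Geer (2002, 2007); the latter paper also lets the curvature of
the risk depend on the radius considered. For related treatments of penalized
estimators with finite dimensional covariates, see Huang and Su (2021) and
Kalogridis (2026). Two observations make the scheme very short here. First,
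taking an expectation turns the eigenvalue hypothesis of CCS into a
deterministic inequality between norms, after which the random design matrix
is no longer needed. Second, it is then enough to control the noise on a ball
of $L^2([0,1])$, where a bound free of the dimension takes a few lines.

The statement of CCS cannot be proved word for word, because it is false. The
minimizer need not be unique, and the error bound can fail for two separate
reasons. We prove a corrected statement and give a counterexample for each of
the three changes.

Section \ref{sec:est} recalls the estimator and section \ref{sec:res} states
the result. Section \ref{sec:com} compares it with that of CCS. The theorem is
proved in section \ref{sec:proof}. The counterexamples, which that proof does
not use, are in section \ref{sec:ex}.

\section{Construction of the estimator}\label{sec:est}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X$
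is a centered random element of $L^2([0,1])$ and $\E|Y|<\infty$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2([0,1])$. Fix $\alpha\in(0,1)$. The model is
\[
Y=\langle\Psi,X\rangle+\epsilon,\qquad
\mathbb{P}(\epsilon\le0\mid X)=\alpha .
\]
Let $\Gamma_X$ be the covariance operator of $X$. Errors are measured by
\[
\|u\|_2^2=\langle\Gamma_Xu,u\rangle=\E\langle u,X\rangle^2 .
\]

Let $S$ be the space of splines of degree $q$ and class $C^{q-1}$ on $[0,1]$
with knots $j/k$, where $k=k_n$. Its normalized $B$-splines
$B_1,\ldots,B_{k+q}$ are nonnegative, sum to one, and have supports of length
at most $(q+1)/k$. Jensen's inequality therefore gives
\begin{equation}\label{eq:bspline}
\|s\|^2\le(q+1)|\theta|^2/k\qquad\text{for } s=\textstyle\sum_j\theta_jB_j .
\end{equation}

Put $l_\alpha(t)=|t|+(2\alpha-1)t$, a convex and $2$-Lipschitz function. Given
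an integer $m\ge1$ and $\rho=\rho_n>0$, the estimator $\hPsi$ is any minimizer
over $S$ of
\[
M_n(u)=\frac1n\sum_{i=1}^n l_\alpha\bigl(Y_i-\langle u,X_i\rangle\bigr)
+\rho\|u^{(m)}\|^2 .
\]

\section{Convergence result}\label{sec:res}

Define the symmetric matrix $\widehat{\mathbf C}_\rho$ by
\begin{equation}\label{eq:matrix}
\theta^\top\widehat{\mathbf C}_\rho\theta
=\frac1n\sum_{i=1}^n\langle s,X_i\rangle^2+\rho\|s^{(m)}\|^2,
\qquad s=\textstyle\sum_j\theta_jB_j .
\end{equation}
We call a positive sequence $\eta_n$ \textit{admissible} if, for some $c_0>0$,
the event $\Omega_n=\{\lambda_{\min}(\widehat{\mathbf C}_\rho)>c_0\eta_n\}$
has probability tending to one. The hypotheses are those of CCS.

\begin{description}
\item[(H.1)] $\|X\|\le C_0$ almost surely.
\item[(H.2)] For some integer $p'$ and some $\nu\in[0,1]$, we have
$|\Psi^{(p')}(t)-\Psi^{(p')}(t')|\le C_1|t-t'|^\nu$ on $[0,1]$, and $p=p'+\nu$
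satisfies $m\le p\le q$.
\item[(H.3)] All eigenvalues of $\Gamma_X$ are positive, that is, $\|u\|_2>0$
for $u\ne0$.
\item[(H.4)] Given $X=x$, the error $\epsilon$ has a density $f_x$. It is
continuous at $0$ uniformly in $x$, and $\inf_xf_x(0)>0$.
\item[(H.5)] The sequence $\eta_n$ is admissible, and for some
$\beta,\gamma,\delta\in(0,1)$,
\[
k\asymp n^\beta,\qquad\rho\asymp n^{-\gamma},\qquad
\eta_n\asymp n^{-\beta-(1-\delta)/2}.
\]
\end{description}
Under these hypotheses, CCS state that $\hPsi$ exists and is unique with
probability tending to one, and that $\|\hPsi-\Psi\|_2^2=O_P(v_n)$, where
\[
v_n=\frac1{k^{2p}}+\frac1{n\eta_n}+\frac{\rho^2}{k\eta_n}+\rho k^{2(m-p)} .
\]
The next two conditions are assumed only where we say so.
\begin{description}
\item[(U)] For every nonzero polynomial $Q$ of degree less than $m$, the law
of $\langle Q,X\rangle$ has no atom.
\item[(B)] $\Psi$ belongs to the Sobolev space $H^{2m}([0,1])$, and
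$\Psi^{(j)}(0)=\Psi^{(j)}(1)=0$ for $m\le j<2m$.
\end{description}

\begin{thm}\label{thm:main}
Assume (H.1)--(H.5) and put $\mu=\rho+k\eta_n$.

(i) A minimizer $\hPsi$ exists with probability tending to one. Any two
minimizers differ by a polynomial of degree less than $m$. If (U) holds and
$n\ge m$, there is almost surely at most one.

(ii) Uniformly over all minimizers,
\[
\|\hPsi-\Psi\|_2^2
=O_P\Bigl(\frac1{k^{2p}}+\frac1{n\mu}+b_n+\frac1{k^{4p}\mu}\Bigr)
\]
with $b_n=\rho$. If (B) holds, one may take $b_n=\rho^2/\mu+\rho k^{2(m-p)}$.
\end{thm}

\begin{cor}\label{cor:ccs}
Under (H.1)--(H.5), we have $\|\hPsi-\Psi\|_2^2=O_P(v_n)$ whenever both of the
following hold:

(a) $\rho=O(v_n)$, or (B) is satisfied;

(b) $\beta\ge1/(4p+1)$, or $k^{-2p}=O(\mu)$.

\noindent Condition (a) is automatic if $\eta_n=O(\rho/k)$ or if $p=m$.
\end{cor}

Indeed, $\mu\ge k\eta_n$, so $1/(n\mu)\le v_n$ and (a) gives $b_n=O(v_n)$. The
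term $k^{-4p}/\mu$ is $O(1/(n\eta_n))$ in the first case of (b), and
$O(k^{-2p})$ in the second.

\section{Some comments}\label{sec:com}

(i) None of the conditions (U), (a) and (b) can simply be deleted, as the
following proposition shows. We do not claim that they are the weakest
possible.

\begin{prop}\label{prop:ex}
Let $\alpha=1/2$, $m=1$, $p=q=2$, and let $\epsilon$ be standard normal and
independent of $X$. Each of the following can occur under (H.1)--(H.5).

(i) There are infinitely many minimizers with probability at least $1/2-o(1)$.

(ii) Condition (b) holds, but $\|\hPsi-\Psi\|_2^2/v_n\to\infty$ in
probability.

(iii) We have $\eta_n=\rho/k$, so that (a) holds, and $v_n\to0$, but
$\|\hPsi-\Psi\|_2\to\infty$ in probability along a subsequence.

\noindent Points (ii) and (iii) hold for every choice of minimizer.
\end{prop}

In CCS, uniqueness is inferred from convexity alone, and the proof of their
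lemma 5 discards the penalty bias and the approximation error by means of
limits that the hypotheses do not imply. Point (ii) is a boundary effect of
the kind known for smoothing splines, where conditions like (B) are classical
(Rice and Rosenblatt, 1983). Point (iii) arises because the loss grows only
linearly: a large error on rare curves costs little in the criterion, but much
in $\|\cdot\|_2$.

\medskip\noindent
(ii) Admissibility can be checked as follows. Put
\[
N(u)^2=\|u\|_2^2+\rho\|u^{(m)}\|^2 .
\]
If $N(s)^2\ge c\kappa_n\|s\|^2$ on $S$, with $c>0$ and
$\sqrt n\,\kappa_n\to\infty$, then $\kappa_n/k$ is admissible. Indeed, the
empirical covariance operator $\Gamma_n$ satisfies
$\E\|\Gamma_n-\Gamma_X\|_{HS}^2\le C_0^4/n$ in the Hilbert--Schmidt norm. So,
with probability tending to one, (\ref{eq:matrix}) is at least
$c\kappa_n\|s\|^2/2$ for all $s\in S$. It remains to use the stability of
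$B$-splines, $\|s\|^2\ge c_q|\theta|^2/k$ with $c_q>0$ (DeVore and Lorentz,
1993, chapter 5). In particular, by (\ref{eq:poincare}) below, $\rho/k$ is
admissible when $\gamma<1/2$. This sequence, due to Cardot, Ferraty and Sarda
(2003), is the only one whose admissibility CCS justify.

\medskip\noindent
(iii) Take $\eta_n=\rho/k$, $\beta=1/(4p+1)$ and $\gamma=2p/(4p+1)$. Then (a)
and (b) hold, and we recover the rate $n^{-2p/(4p+1)}$ of CCS from
(H.1)--(H.4) alone. Theorem \ref{thm:main} gives more, because $1/(n\mu)$ is
smaller than $1/(n\eta_n)$ by a factor of at least $k$. For every $\gamma<1/2$
and $\beta\ge\gamma/(2p)$, it gives $\|\hPsi-\Psi\|_2^2=O_P(n^{-\gamma})$.

\medskip\noindent
(iv) The proof below dispenses with four steps of the original one: the random
change of variables by $\widehat{\mathbf C}_\rho^{-1/2}$, the covering
argument with Bernstein's inequality, the uniform control of a Taylor
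remainder of the risk, and the passage from the empirical norm to
$\|\cdot\|_2$.

\section{Proof of theorem \ref{thm:main}}\label{sec:proof}

The letters $c$ and $C$ denote positive constants that do not depend on $n$
and may change from line to line. We use the classical approximation theorem
for splines (de Boor and Fix, 1973; Schumaker, 1981, chapter 6): under (H.2)
there is $\sPsi\in S$ such that
\begin{equation}\label{eq:approx}
\|\sPsi-\Psi\|\le A_qC_1k^{-p},\qquad
\|(\sPsi-\Psi)^{(m)}\|\le A_qC_1k^{m-p},
\end{equation}
where $A_q$ depends only on $q$. In particular $\|(\sPsi)^{(m)}\|\le C$.
Define the excess risk and the noise, as functions of a nonrandom $u$, by
\[
\mathcal E(u)=\E\bigl[l_\alpha(Y-\langle u,X\rangle)-l_\alpha(\epsilon)\bigr],
\qquad \Delta(u)=M_n(u)-\E M_n(u).
\]
We need three inequalities, proved in sections \ref{sec:l1}--\ref{sec:l3}.

\begin{lem}\label{lem:norm}
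There is $c>0$ such that, with $\lambda=c\mu$ and for $n$ large,
$N(s)^2\ge\lambda\|s\|^2$ for all $s\in S$.
\end{lem}

\begin{lem}\label{lem:risk}
For all $u\in L^2([0,1])$,
\[
\frac{c\,\|u-\Psi\|_2^2}{1+\|u-\Psi\|}\le\mathcal E(u)\le C\|u-\Psi\|_2^2 .
\]
\end{lem}

\begin{lem}\label{lem:noise}
For nonrandom $u\in S$ and $T>0$,
\[
\E\sup_{s\in S,\ \|s\|\le T}\bigl[\Delta(u)-\Delta(u+s)\bigr]
\le\frac{4C_0T}{\sqrt n}.
\]
\end{lem}

Let $s\in S$. By (\ref{eq:approx}) and (H.1), we have
$\|\sPsi+s-\Psi\|_2^2\ge\frac12\|s\|_2^2-Ck^{-2p}$, so lemma \ref{lem:risk}
gives
\begin{equation}\label{eq:risk}
\mathcal E(\sPsi+s)-\mathcal E(\sPsi)\ge\frac{c\,\|s\|_2^2}{1+\|s\|}-Ck^{-2p}.
\end{equation}
For the penalty, the inequality
$2\langle f,g\rangle\ge-2\|f\|^2-\frac12\|g\|^2$ gives
\begin{equation}\label{eq:pen}
\rho\|(\sPsi+s)^{(m)}\|^2-\rho\|(\sPsi)^{(m)}\|^2
\ge\frac\rho2\|s^{(m)}\|^2-C\rho .
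\end{equation}

Put $a=k^{-2p}+\rho$ and $\tau=n^{-1/2}$. By (H.5), $\tau=o(\lambda)$. Fix
$\xi\in(0,1)$, let $T>0$ be nonrandom, and consider the sphere
$\{s\in S:N(s)^2=\lambda T^2\}$. On it, $\|s\|\le T$ by lemma \ref{lem:norm}.
Add (\ref{eq:risk}) and (\ref{eq:pen}), and apply Markov's inequality to the
nonnegative supremum of lemma \ref{lem:noise} with $u=\sPsi$. With probability
at least $1-\xi$, we obtain on the whole sphere
\begin{equation}\label{eq:sphere}
M_n(\sPsi+s)-M_n(\sPsi)\ge c\lambda\min(T^2,T)-C_\xi(a+\tau T),
\end{equation}
where $c$ and $C_\xi$ depend on neither $n$ nor $T$. Now choose
\begin{equation}\label{eq:radius}
T=L\max\Bigl(\frac\tau\lambda,\sqrt{\frac a\lambda},\frac a\lambda\Bigr),
\qquad L=1+\frac{2C_\xi}{c}.
\end{equation}
For $n$ so large that $\lambda\ge L\tau$, both $\lambda T^2$ and $\lambda T$
are at least $L\max(a,\tau T)$. The right side of (\ref{eq:sphere}) is then
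positive.

The left side is convex in $s$ and vanishes at $0$. Being positive on the
sphere, it is also positive outside it. The ball bounded by the sphere is
compact, so minimizers exist, and all of them satisfy
\[
\|\hPsi-\sPsi\|_2^2\le N(\hPsi-\sPsi)^2\le\lambda T^2
=L^2\max\Bigl(\frac{\tau^2}\lambda,\ a,\ \frac{a^2}\lambda\Bigr).
\]
Since $\rho\le\mu$, we have $a^2/\lambda\le C(k^{-4p}/\mu+\rho)$. As $\xi$ is
arbitrary and $\|\sPsi-\Psi\|_2^2\le Ck^{-2p}$, this proves existence, and
point (ii) with $b_n=\rho$.

Suppose now that (B) holds. If $\mu=O(\rho)$, then $\rho=O(\rho^2/\mu)$ and
there is nothing to add. Otherwise $\rho=o(\mu)$ by (H.5). Integration by
parts gives $|\langle\Psi^{(m)},s^{(m)}\rangle|\le\|\Psi^{(2m)}\|\,\|s\|$.
Writing $\sPsi=\Psi+(\sPsi-\Psi)$ in the cross term and using
(\ref{eq:approx}), we may replace $C\rho$ in (\ref{eq:pen}) by
$C\rho k^{2(m-p)}+C\rho\|s\|$. Hence (\ref{eq:sphere}) holds with
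\[
a=k^{-2p}+\rho k^{2(m-p)},\qquad\tau=n^{-1/2}+\rho=o(\lambda).
\]
Now $a^2/\lambda\le C(k^{-4p}/\mu+\rho k^{2(m-p)})$, and the choice
(\ref{eq:radius}) completes the proof of (ii). The rest of (i) is proved in
section \ref{sec:uniq}.

\subsection{Proof of lemma \ref{lem:norm}}\label{sec:l1}

The quadratic form (\ref{eq:matrix}) is nonnegative and has expectation
$N(s)^2$. By (\ref{eq:bspline}), for $n$ large,
\[
N(s)^2\ge\mathbb P(\Omega_n)\,c_0\eta_n|\theta|^2\ge ck\eta_n\|s\|^2 .
\]
Next, Taylor's formula gives $s=Q+R$, where $Q$ is a polynomial of degree less
than $m$ and $\|R\|\le\|s^{(m)}\|$. By (H.3), $\|\cdot\|_2$ is a norm on the
$m$-dimensional space of such polynomials. Thus
$\|Q\|\le C\|Q\|_2\le C(\|s\|_2+C_0\|R\|)$. Since $\rho$ is bounded, it
follows, with no assumption on $\eta_n$, that
\begin{equation}\label{eq:poincare}
N(s)^2\ge c\rho\|s\|^2 .
\end{equation}
Adding the two bounds proves the lemma.

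\subsection{Proof of lemma \ref{lem:risk}}\label{sec:l2}

By (H.4) there is $t_0>0$ such that $f_x(0)/2\le f_x\le2f_x(0)$ on
$[-t_0,t_0]$ for all $x$. This forces $f_x(0)\le1/t_0$, because $f_x$ is a
density. Let $F_x$ be its distribution function. Since $F_x(0)=\alpha$, the
difference $F_x(y)-\alpha$ has the sign of $y$, and
\[
c\min(|y|,1)\le|F_x(y)-\alpha|\le C|y|\qquad\text{for all real } y .
\]
The derivative in $t$ of $\E[l_\alpha(\epsilon-t)-l_\alpha(\epsilon)\mid X=x]$
is $2(F_x(t)-\alpha)$, a standard computation (compare Knight, 1998).
Integrating from $0$ to $t$ gives
\begin{equation}\label{eq:curv}
\frac{c\,t^2}{1+|t|}
\le\E\bigl[l_\alpha(\epsilon-t)-l_\alpha(\epsilon)\mid X=x\bigr]\le Ct^2 .
\end{equation}
Take $t=\langle u-\Psi,x\rangle$, note that $|t|\le C_0\|u-\Psi\|$, and
integrate over $x$.

\subsection{Proof of lemma \ref{lem:noise}}\label{sec:l3}

This is the symmetrization and contraction argument of Ledoux and Talagrand
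(1991), in the one-sided form of Meir and Zhang (2003). We include the proof.
The functions
\[
g_i(t)=l_\alpha(Y_i-\langle u,X_i\rangle)-l_\alpha(Y_i-\langle u,X_i\rangle-t)
\]
are $2$-Lipschitz, and $\Delta(u)-\Delta(u+s)$ is the average of the variables
$g_i(\langle s,X_i\rangle)$ minus its expectation. By Jensen's inequality,
replacing that expectation by the average over an independent copy of the
sample does not decrease the expected supremum. The resulting $n$ differences
are independent and symmetric, so they may be multiplied by independent fair
signs $\sigma_i$. Separating the two samples, we bound the left side of the
lemma by
\[
\frac2n\,\E\sup_s\sum_{i=1}^n\sigma_ig_i(\langle s,X_i\rangle).
\]
For bounded functions $A$ and $t$ of $s$, a $2$-Lipschitz function $g$ and one
fair sign $\sigma$,
\begin{align*}
\E\sup_s\bigl[A(s)+\sigma g(t(s))\bigr]
&=\tfrac12\sup_{s,s'}\bigl[A(s)+A(s')+g(t(s))-g(t(s'))\bigr]\\
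&\le\tfrac12\sup_{s,s'}\bigl[A(s)+A(s')+2|t(s)-t(s')|\bigr]\\
&=\E\sup_s\bigl[A(s)+2\sigma t(s)\bigr].
\end{align*}
The last step holds because, by symmetry in $s$ and $s'$, the absolute value
can be dropped. Apply this to each $\sigma_i$ in turn, given the data and the
other signs. The bound becomes
\[
\frac4n\,\E\sup_s\Bigl\langle s,\sum_i\sigma_iX_i\Bigr\rangle
\le\frac{4T}n\Bigl(\E\Bigl\|\sum_i\sigma_iX_i\Bigr\|^2\Bigr)^{1/2}
\le\frac{4C_0T}{\sqrt n}.
\]

\subsection{Proof of uniqueness}\label{sec:uniq}

The loss is convex and $\|\cdot\|^2$ is strictly convex. So two minimizers
have the same $m$-th derivative, and differ by a polynomial of degree less
than $m$.

Assume (U) and $n\ge m$. We look at which subgradients are at their bounds, as
Burges and Crisp (2000) do for support vector machines. Put
$Z_i=(\langle t^j,X_i\rangle)_{0\le j<m}$. By (U), the law of $Z_i$ gives no
mass to any affine hyperplane of $\mathbb R^m$. Hence, almost surely, any $m$
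of the $Z_i$ are linearly independent.

Let $\widehat\epsilon_i$ be the residuals of one minimizer. The function
$G(w)=\sum_il_\alpha(\widehat\epsilon_i-w^\top Z_i)$ is minimal at $0$, and we
must show that it has no other minimizer. There are subgradients
$\zeta_i\in[2\alpha-2,2\alpha]$ of $l_\alpha$ at $\widehat\epsilon_i$ with
$\sum_i\zeta_iZ_i=0$. Let $I=\{i:2\alpha-2<\zeta_i<2\alpha\}$.

If $|I|<m$, then a combination of the $Z_i$, $i\notin I$, with coefficients in
$\{2\alpha-2,2\alpha\}$ lies in the proper subspace spanned by the $Z_i$,
$i\in I$. There are finitely many choices of $I$ and of such coefficients.
Each gives an event of probability zero, as one sees by conditioning on all
the $Z_i$ except one with $i\notin I$. So $|I|\ge m$ almost surely.

If $G(w)=G(0)$, the nonnegative numbers
\[
l_\alpha(\widehat\epsilon_i-w^\top Z_i)-l_\alpha(\widehat\epsilon_i)
+\zeta_iw^\top Z_i
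\]
sum to zero. For $i\in I$ we have $\widehat\epsilon_i=0$, and the $i$-th
number vanishes only if $w^\top Z_i=0$. These $Z_i$ span $\mathbb R^m$, so
$w=0$. This ends the proof of theorem \ref{thm:main}.

\section{Proof of proposition \ref{prop:ex}}\label{sec:ex}

Lemma \ref{lem:norm} and (\ref{eq:radius}) show that
$\|\hPsi\|=O_P(1+k^{-2p}/\mu)$. For any nonrandom $u=u_n\in S$, the inequality
$M_n(\hPsi)\le M_n(u)$ and lemma \ref{lem:noise} then give, with $m=1$ and
$p=2$,
\begin{equation}\label{eq:compare}
\mathcal E(\hPsi)+\rho\|\hPsi'\|^2\le\mathcal E(u)+\rho\|u'\|^2
+O_P\Bigl(\frac{1+\|u\|+k^{-4}/\mu}{\sqrt n}\Bigr).
\end{equation}

\subsection{Proof of points (i) and (ii)}

Let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos(j\pi t)$ for $j\ge1$. Let
$X=\pm\phi_j$, with a fair sign, with probability $w_j=6\pi^{-2}(j+1)^{-2}$.
Take
\[
\Psi(t)=t,\qquad k=\lceil n^{1/4}\rceil,\qquad\rho=n^{-1/4},\qquad
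\eta_n=\sqrt\rho/k .
\]
If $u\in H^1([0,1])$ has coefficients $u_j$ in this basis, then
$\|u\|_2^2=\sum w_ju_j^2$ and $\|u'\|^2=\pi^2\sum j^2u_j^2$. Since
$w_j+\rho\pi^2j^2\ge c\sqrt\rho$, comment (ii) shows that $\eta_n$ is
admissible. Thus (H.1)--(H.5) hold with $\delta=3/4$. Condition (b) holds, and
$v_n\asymp\rho^{3/2}$.

The number of indices $i$ with $X_i=\pm1$ is even and positive with
probability tending to $1/2$. Adding a constant $z$ to $\hPsi$ changes only
the terms of $M_n$ with these indices. Their sum has the form
$n^{-1}\sum|y_i-z|$, with $y_i$ almost surely distinct. For an even number of
terms, its minimum is attained on an interval of positive length. This proves
(i).

For (ii), note that the coefficients of $\Psi$ are
$\psi_j=-2\sqrt2/(\pi j)^2$ for odd $j$, and $\psi_j=0$ for even $j\ge2$. The
partial sum $\Psi_J=\sum_{j\le J}\psi_j\phi_j$ therefore satisfies
\[
\|\Psi_J-\Psi\|_2^2\le CJ^{-5},\qquad
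1-C/J\le\|\Psi_J'\|^2\le1-c/J,\qquad\sup|\Psi_J''|\le CJ .
\]
Let $u$ be the spline approximation (\ref{eq:approx}) of $\Psi_J$, with
$1\le J\le k$. By lemma \ref{lem:risk},
\[
\mathcal E(u)+\rho\|u'\|^2\le CJ^{-5}+CJ^2k^{-4}+\rho\,(1-c/J+CJ/k).
\]
Put $h=\rho^{1/4}$ and $J=\lceil A/h\rceil$, with $A$ a large constant. For
$n$ large, the right side is at most $\rho(1-2c_1h)$ for some $c_1>0$. The
remainder in (\ref{eq:compare}) is $O_P(\rho^2)$. Hence
$\|\hPsi'\|^2\le1-c_1h$ with probability tending to one.

On the other hand, let $d_j$ be the coefficients of $\hPsi-\Psi$. Since
$j^2|\psi_j|\le C$ and $\sum_{j\le J}1/w_j\le CJ^3$, the Cauchy--Schwarz
inequality gives, for every $J\ge1$,
\[
\|\hPsi'\|^2\ge\pi^2\sum_{j\le J}j^2(\psi_j^2+2\psi_jd_j)
\ge1-C/J-CJ^{3/2}\|\hPsi-\Psi\|_2 .
\]
Taking now $J=\lceil2C/(c_1h)\rceil$, we obtain
$\|\hPsi-\Psi\|_2^2\ge ch^5=c\rho^{5/4}$ with probability tending to one. As
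$v_n\asymp\rho^{3/2}$, this proves (ii).

\subsection{Proof of point (iii)}

We arrange that the approximation error on one curve can be cancelled only by
making a very large error on a much rarer curve.

Let $D=\{2,4,8,\ldots\}$ and $I_r=[1/r,2/r]$ for $r\in D$. Let
$K=\{4,16,256,\ldots\}$, each element being the square of the previous one.
Let $V$ be the quadratic $B$-spline with knots $0,1,2,3$, scaled so that
$\int_1^2V=1$, and put $W(t)=V(4t-4)$. The function $W$ vanishes outside
$[1,2]$ and is not a polynomial on that interval. So there is a bounded
function $e$, supported in $[1,2]$ and orthogonal to the polynomials of degree
at most $2$, with $\int eW=1$. Set
\[
\Psi(t)=\sum_{r\in K}r^{-2}W(rt).
\]
The summands have disjoint supports and $\Psi'$ is Lipschitz, so (H.2) holds
with $p=2$.

Let $X$ have the symmetric law whose atoms and masses are, up to a common
normalizing constant for the masses,
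\[
\begin{array}{lll}
\pm x_r,\quad x_r(t)=e(rt)+r^{-12}\mathbf 1_{I_r}(t),
&\text{mass } r^{-1}, & r\in K,\\[3pt]
\pm y_{r,j},\quad y_{r,j}(t)=\cos\bigl(j\pi(rt-1)\bigr)\mathbf 1_{I_r}(t),
&\text{mass } r^{-17}2^{-j}, & r\in D,\ j\ge0 .
\end{array}
\]
The atoms are uniformly bounded, and the $y_{r,j}$ span a dense subspace of
$L^2([0,1])$. So (H.1) and (H.3) hold. Take $k=\lceil n^{1/100}\rceil$,
$\rho=n^{-3/10}$ and $\eta_n=\rho/k$. By comment (ii), (H.5) holds with
$\delta=2/5$. Moreover $v_n\to0$.

From now on, $n=k^{100}$ with $k\in K$, so that $\rho=k^{-30}$. If $r\in K$
and $r\ge k$, every $u\in S$ is a polynomial of degree at most $2$ on $I_r$.
Hence
\begin{equation}\label{eq:atom}
\langle u-\Psi,x_r\rangle=-r^{-3}+r^{-12}\int_{I_r}(u-\Psi).
\end{equation}
We apply (\ref{eq:compare}) to
\[
u(t)=\sum_{r\in K,\ r<k}r^{-2}W(rt)+\kappa V(kt),
\]
where $\kappa\asymp k^{10}$ is chosen so that $\int_{I_k}(u-\Psi)=k^9$. This
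function is in $S$, because $4r$ divides $k$ for every $r$ in the sum.

The difference $u-\Psi$ is uniformly $O(k^{10})$ and vanishes outside
$[0,3/k]$. With (\ref{eq:atom}), this shows that its inner product with $x_r$
is zero for $r\le k$ and $O(r^{-3})$ for $r\ge k^2$. Its inner product with
$y_{r,j}$ is zero for $r<k/2$ and $O(k^9)$ otherwise. Therefore
\[
\mathcal E(u)\le\E|\langle u-\Psi,X\rangle|
\le C\sum_{r\in K,\ r\ge k^2}r^{-4}+Ck^{-17}k^9=O(k^{-8}).
\]
Also $\rho\|u'\|^2=O(k^{-30}k^{21})$, and the remainder in (\ref{eq:compare})
is $O_P(k^{26}k^{-50})$. Thus $\mathcal E(\hPsi)=O_P(k^{-8})$.

The atom $x_k$ has mass of order $k^{-1}$, so (\ref{eq:curv}) gives
$\langle\hPsi-\Psi,x_k\rangle=O_P(k^{-7/2})$. By (\ref{eq:atom}) applied to
$\hPsi$,
\[
\langle\hPsi-\Psi,y_{k,0}\rangle=\int_{I_k}(\hPsi-\Psi)=k^9(1+o_P(1)).
\]
Hence $\|\hPsi-\Psi\|_2^2\ge ck^{-17}k^{18}=ck$ with probability tending to
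one along the subsequence. This proves (iii).

\section*{Bibliography}

\begin{description}

\item Burges, C.J.C. and Crisp, D.J. (2000). Uniqueness of the SVM Solution.
\textit{Advances in Neural Information Processing Systems}, \textbf{12},
223--229.

\item Cardot, H., Crambes, C. and Sarda, P. (2005). Quantile Regression when
the Covariates are Functions. \textit{J. Nonparametr. Stat.}, \textbf{17},
841--856. Numbering follows arXiv:math/0703056.

\item Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline Estimators for the
Functional Linear Model. \textit{Statistica Sinica}, \textbf{13}, 571--591.

\item de Boor, C. and Fix, G.J. (1973). Spline Approximation by
Quasiinterpolants. \textit{J. Approx. Theory}, \textbf{8}, 19--45.

\item DeVore, R.A. and Lorentz, G.G. (1993). \textit{Constructive
Approximation}. Springer.

\item He, X. and Shi, P. (1994). Convergence Rate of $B$-Spline Estimators of
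Nonparametric Conditional Quantile Functions. \textit{J. Nonparametr. Stat.},
\textbf{3}, 299--308.

\item Huang, J.Z. and Su, Y. (2021). Asymptotic Properties of Penalized Spline
Estimators in Concave Extended Linear Models: Rates of Convergence.
\textit{Ann. Statist.}, \textbf{49}, 3383--3407.

\item Kalogridis, I. (2026). Generalized Nonparametric Regression in
Reproducing Kernel Hilbert Spaces: Consistency and Rates of Convergence.
arXiv:2606.22993.

\item Kalogridis, I. and Nagy, S. (2023). Robust Functional Regression with
Discretely Sampled Predictors. arXiv:2311.13291.

\item Kalogridis, I. and Van Aelst, S. (2019). M-type Penalized Splines for
Functional Linear Regression. arXiv:1908.08760, version of October 2019.

\item Kato, K. (2012). Estimation in Functional Linear Quantile Regression.
\textit{Ann. Statist.}, \textbf{40}, 3108--3136.

\item Knight, K. (1998). Limiting Distributions for $L_1$ Regression
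Estimators under General Conditions. \textit{Ann. Statist.}, \textbf{26},
755--770.

\item Koenker, R. and Bassett, G. (1978). Regression Quantiles.
\textit{Econometrica}, \textbf{46}, 33--50.

\item Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach
Spaces}. Springer.

\item Meir, R. and Zhang, T. (2003). Generalization Error Bounds for Bayesian
Mixture Algorithms. \textit{J. Mach. Learn. Res.}, \textbf{4}, 839--860.

\item Ramsay, J.O. and Silverman, B.W. (1997). \textit{Functional Data
Analysis}. Springer.

\item Rice, J. and Rosenblatt, M. (1983). Smoothing Splines: Regression,
Derivatives and Deconvolution. \textit{Ann. Statist.}, \textbf{11}, 141--156.

\item Schumaker, L.L. (1981). \textit{Spline Functions: Basic Theory}. Wiley.

\item van de Geer, S. (2002). M-estimation Using Penalties or Sieves.
\textit{J. Statist. Plann. Inference}, \textbf{108}, 55--69.

\item van de Geer, S. (2007). On Non-asymptotic Bounds for Estimation in
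Generalized Linear Models with Highly Correlated Design. \textit{IMS Lecture
Notes Monogr. Ser.}, \textbf{55}, 121--134.

\item Zhou, Y., Zhang, W., Lin, H. and Lian, H. (2022). Partially Linear
Functional Quantile Regression in a Reproducing Kernel Hilbert Space.
\textit{J. Nonparametr. Stat.}, \textbf{34}, 789--803.

\end{description}

\end{document}
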